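# Compressive Independent Component Analysis: Rigidity and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressive independent component analysis (ICA) estimates a mixing matrix from the averages of finitely many features of the data, without knowing the source distributions. Sheehan and Davies showed that $\mathcal O(n^2)$ random cumulants suffice for $n$ sources, and asked which other statistics can be sketched in distribution free models. We prove that for ICA there are essentially none. At generic parameters, a finite sketch determines the mixing matrix locally only through the generalised cumulant features in its span. Fourier, histogram and ReLU sketches therefore fail at every size. Without prewhitening, so does every sketch whose features grow more slowly than $|x|^2$, and this exponent is sharp. The proof rests on a finite rank extension of the Kac–Bernstein theorem. We also show that the smallest sketch that generically identifies the whitened model has size exactly $n(n+1)/2-1$.

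## 1 Introduction

Compressive learning replaces a dataset by a sketch, the average of a feature function $\Phi:\mathbb R^n\to\mathbb R^m$ that is fixed before the data are seen [2]. For mixture models the usual features are random Fourier features. They are bounded, so the sketch exists for every distribution and each sample has limited influence on it.

Sheehan and Davies [1] extended this approach to ICA. For whitened data they prove a restricted isometry property for random projections of the 4th order cumulant tensor, and they observe recovery once $m\geq 2n(n+1)$. For unwhitened data they append the covariance matrix. Their features are quartic polynomials, which are sensitive to outliers and need four finite moments. One of their own test sources, Student's $t$ with three degrees of freedom, has no fourth moment.

One could hope to improve the scheme by using better behaved features, or by using fewer of them. In this paper we find the limit in both directions for exact identification. The obstacle is that the source densities are unknown and infinite dimensional. A useful sketch must distinguish a change of the mixing matrix from every change of these densities, and very few functions can do so.

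### 1.1 Contributions and Outline

- We prove that features other than generalised cumulants contribute nothing to local identification (Theorem 4.1). The features need only be measurable.
- We deduce that no finite sketch of subquadratic growth identifies the unwhitened model (Corollary 4.2). One sketch value is then shared by an open set of mixing matrices.
- We classify the functions that have finite partition rank in a non-null set of orthonormal frames. They are the finite sums of polynomials times complex spherical Gaussians or exponentials (Theorem 4.3).
- We determine the smallest sketch for the whitened model, over all feature functions (Theorem 4.5).

The table gives the resulting sketch sizes for generic identification. The lower bounds are new. The upper bounds come from known ICA methods, recalled in Section 5.

| Features | Whitened | Unwhitened |
|---|---|---|
| Fourier, Gaussian radial, histogram, ReLU | no finite size | no finite size |
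| Best bounded or subquadratic | $\mathcal O(n^2)$ | no finite size |
| Best of quadratic growth | $\mathcal O(n^2)$ | $\mathcal O(n^2)$ |
| Best overall | $n(n+1)/2-1$ | $\mathcal O(n^2)$ |

Sections 2 and 3 give the setting and the idea. Section 4 contains the results, with the longer proofs in the appendices.

### 1.2 Related Works

#### 1.2.1 Compressive Learning

The choice of statistic for a distribution free model is raised in [1, Section 2.2]. Sheehan, Gonon and Davies [3] ask whether such a statistic has minimal dimension. Both papers begin with a chosen statistic and compress it, whereas our bounds range over all statistics. Lower bounds are known for the sample size of ICA [4] and for the memory needed in non-Gaussian component analysis [5]. These concern limited samples. The obstruction found here persists when the sketch is known exactly.

#### 1.2.2 Other Statistics for ICA

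Cardoso [6] separates sources with one matrix of 4th order moments, and Yeredor [7] uses Hessians of the log characteristic function. Anderson *et al.* [8] solve ICA with $1+\gamma$ moments, by first orthogonalising the data and then damping them with a spherical Gaussian. Corollary 4.2 shows that no fixed finite sketch can replace their two stages when $\gamma<1$. Treating the densities as nuisance directions follows the semiparametric view of Amari and Cardoso [9].

#### 1.2.3 Functional Equations and Tensor Rank

The Kac–Bernstein theorem [10] characterises the Gaussian density by its factorisation in rotated frames. Sums of products in two fixed frames lead to a functional equation that also has theta function solutions [11]. We instead treat a non-null set of frames, in any dimension, and let the function vary with the frame.

Partition rank is due to Naslund [12]. The principle that degenerate multilinear maps have low partition rank is established in finite dimensions [13, 14], and Lemma 4.4 adapts it to our setting. Functions that are exponential polynomials in individual variables were studied in [15, 16]. We claim no novelty for Lemma B.3, which is a local statement of that kind.

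## 2 Background

### 2.1 Independent Component Analysis

Let $n\geq2$. We observe $x=Ms$, where $s$ has independent coordinates and $M\in G$. In the whitened model $G=O(n)$, and in the unwhitened model $G=GL(n,\mathbb R)$. We write $M_i$ for the $i$th column of $M$.

Let $\mathcal P$ be the set of positive continuous densities on $\mathbb R$ with mean 0, variance 1 and all moments finite. The sources have densities $p=(p_1,\dots,p_n)\in\mathcal P^n$. We use the possibly infinite distance
$$\rho(p,p')=\max_i\sup_t\left|\log\frac{p_i(t)}{p_i'(t)}\right|.$$
This is a demanding notion of closeness, which strengthens our counterexamples. Moments are continuous for $\rho$, so all sources close to the Laplace sources of [1] have kurtosis bounded away from zero.

A statement holds for **generic** $(M,p)$ if, for Haar almost every $M\in G$, it holds for an open dense set of $p\in\mathcal P^n$.

### 2.2 Compressive Learning

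A **feature function** is a Borel map $\Phi:\mathbb R^n\to\mathbb R^m$ with $|\Phi(x)|\leq C(1+|x|)^k$ for some $C,k$. This is exactly the condition for $\Phi$ to be integrable under every law with all moments finite. Functions that agree almost everywhere are identified. Write
$$f[h_1,\dots,h_n]=\int f(s)\prod_i h_i(s_i)\,ds.$$
The sketch is
$$y_\Phi(M,p)=\mathbb E\,\Phi(Ms)=(\Phi\circ M)[p_1,\dots,p_n].$$
The expression $(\Phi\circ M)[h_1,\dots,h_n]$ is jointly continuous in $M$ and in $h_i\in L^1((1+|t|)^k\,dt)$, because linear changes of variable act continuously on weighted $L^1$ spaces.

**Definition 2.1.** $\Phi$ **identifies** the mixing matrix on $U\subset G\times\mathcal P^n$ if any two points of $U$ with the same sketch have the same mixing matrix, up to the order and signs of its columns.

**Definition 2.2.** $\Phi$ is **uninformative** if the following holds for generic $(M,p)$. For every $\epsilon>0$, every $M'\in G$ close enough to $M$ admits $p'\in\mathcal P^n$ with
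$$\rho(p,p')<\epsilon,\qquad y_\Phi(M',p')=y_\Phi(M,p).$$

An uninformative $\Phi$ identifies the mixing matrix on no nonempty open set. By the law of large numbers, no fixed continuous decoder of its empirical sketch is consistent on such a set.

### 2.3 Generalised Cumulants

Let $\mathcal E$ be the space of finite sums
$$\sum_j P_j(x)\exp(a_j\,x\cdot x+b_j\cdot x),\tag{1}$$
where the $P_j$ are complex polynomials, $a_j\in\mathbb C$ and $b_j\in\mathbb C^n$. The dot product is always bilinear. Let $\mathcal E_{O(n)}$ consist of the real valued functions in $\mathcal E$, and let $\mathcal E_{GL(n)}$ consist of those among them with all $a_j=0$.

We call $\mathcal E_G$ the space of **generalised cumulant features**. Its exponential weights preserve independence of the sources for every $M\in G$. Its polynomial factors compute the moments, and hence the cumulants, of the reweighted law.

**Definition 2.3.** The **core** of $\Phi$ is the intersection of $\mathcal E_G$ with the linear span of the coordinates of $\Phi$.

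We use three elementary facts.

**(F1)** Exponentials of distinct polynomials without constant term are linearly independent over the polynomials.

**(F2)** Let $f=\sum_jP_je^{b_j\cdot x}$ with distinct $b_j$ and nonzero $P_j$. Then each $P_je^{b_j\cdot x}$ and each $e^{b_j\cdot x}$ is a linear combination of real translates of $f$. Indeed, the translates span the same space as the derivatives, and constant coefficient differential operators isolate these functions.

**(F3)** Linearly independent continuous functions $\psi_1,\dots,\psi_N:\mathbb R\to\mathbb R$ have dual functions $\eta_\nu\in C_c(\mathbb R)$, with $\int\psi_\mu\eta_\nu=\delta_{\mu\nu}$. The matrix of these integrals stays invertible under locally uniform small changes of the $\psi_\mu$. Adding a small combination of the $\eta_\nu$ to a positive continuous density is a small change in $\rho$.

## 3 Principles of the Lower Bound

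Fix $M$. If the map $p\mapsto y_\Phi(M,p)$ has a surjective differential, then the sources can compensate for any small change of $M$. A useful sketch must therefore satisfy a relation that holds for all sources. For $M=I$, an example is $\mathbb E[u(s_1)v(s_2)]=\mathbb E u(s_1)\,\mathbb E v(s_2)$. We show that every such relation requires a feature with a similar product structure.

**Definition 3.1.** A function of $n$ variables has **partition rank** at most $R$ if
$$f(s)=\sum_{r=1}^R u_r(s_{I_r})\,v_r(s_{I_r^c}),\qquad \emptyset\neq I_r\subsetneq\{1,\dots,n\}.$$
On $\mathbb R^n$ we require equality almost everywhere, with locally bounded Borel factors.

Features of finite partition rank are plentiful in any one frame. A sketch, however, is chosen before $M$ is known. Its finite dimensional span must contain such a feature for a continuum of frames, and we show that this forces the form (1).

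The main step is to pass to complex rotations. These can collapse all $n$ axes onto a single line spanned by a vector $e$ with $e\cdot e=0$. In that limit, finite partition rank becomes an ordinary differential equation along the line.

## 4 Rigidity Theory

**Theorem 4.1 (Rigidity).** *Let $G$ be $O(n)$ or $GL(n,\mathbb R)$. Let $\Phi$ be any feature function and let $\Phi_0$ list a basis of its core. For generic $(M,p)$ and every $\epsilon>0$, there is $\delta>0$ with the following property. If $(M',p')\in G\times\mathcal P^n$ satisfies*
$$\|M'-M\|<\delta,\qquad\rho(p,p')<\delta,\qquad y_{\Phi_0}(M',p')=y_{\Phi_0}(M,p),$$
*then some $p''\in\mathcal P^n$ with $\rho(p,p'')<\epsilon$ satisfies $y_\Phi(M',p'')=y_\Phi(M,p)$.*

Thus every local ambiguity left by the core is also left by the whole sketch.

**Corollary 4.2 (Sketches that fail at every size).** *A feature function $\Phi$ is uninformative in each of the following cases.*

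1. *The model is unwhitened and $|\Phi(x)|=o(|x|^2)$ as $|x|\to\infty$.*
2. *In either model, each coordinate of $\Phi$ has the form $\cos(\omega\cdot x+\beta)$ or $e^{-|x-c|^2/\sigma^2}$.*
3. *In either model, $\Phi$ is affine on some open ball. This includes histograms, ReLU networks and compactly supported features.*

A feature function that is integrable under every law with a finite moment of order $k$ is $\mathcal O((1+|x|)^k)$. Case 1 therefore rules out every sketch that is defined on all laws with a finite moment of some fixed order $k<2$.

The proof of Theorem 4.1 has two ingredients.

**Theorem 4.3 (Finite rank Kac–Bernstein theorem).** *Let $W$ be a finite dimensional space of real Borel functions of polynomial growth, with $W\cap\mathcal E_G=\{0\}$. Then for almost every $M\in G$, the function $f\circ M$ has infinite partition rank for all nonzero $f\in W$.*

*Proof.* See Appendix B. ∎

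Conversely, if $f\in\mathcal E_G$ and $M\in G$, then $f\circ M$ is a finite sum of products of univariate functions.

**Lemma 4.4 (Submersion).** *Let $F:\mathbb R^n\to\mathbb R^l$ be a feature function such that no nontrivial combination of its coordinates has finite partition rank. For each $i$, let $\Psi_i$ be a finite dimensional space of continuous real functions containing $1,t,t^2$, and put*
$$H_i=\Big\{h\in C_c(\mathbb R):\int\psi h=0\text{ for all }\psi\in\Psi_i\Big\}.$$
*For an open dense set of $p\in\mathcal P^n$, the differential of $p\mapsto F[p]$ maps $H=H_1\times\dots\times H_n$ onto $\mathbb R^l$.*

*Proof.* See Appendix A. ∎

### 4.1 Proof of Theorem 4.1

Let $W$ be a complement of the core in the span of $\Phi$, and let $\Phi_1$ list a basis of $W$, of length $l$. It suffices to match the sketches of $\Phi_0$ and $\Phi_1$. We may assume $l\geq1$.

Choose $d\geq2$ and a finite set $J$ of pairs $(a,b)$ so that the core lies in the span of the functions $x^\alpha e^{a|x|^2+b\cdot x}$ with $|\alpha|\leq d$ and $(a,b)\in J$. Take $J$ closed under conjugation and containing $(0,0)$, with all $a=0$ in the unwhitened model. Almost every $M$ satisfies the conclusion of Theorem 4.3 for $W$, as well as
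$$\text{for each } i,\text{ the pairs }(a,\,b\cdot M_i),\ (a,b)\in J,\text{ are distinct.}\tag{2}$$
Fix such an $M$.

For $M'\in G$ near $M$, let $\Psi_i(M')$ be the real valued part of the complex span of
$$t^je^{at^2+(b\cdot M_i')t},\qquad 0\leq j\leq d,\quad(a,b)\in J.$$
By (2) and (F1), this space has a basis that depends continuously on $M'$. Each coordinate of $\Phi_0\circ M'$, viewed as a function of $s_i$ alone, lies in $\Psi_i(M')$. By Fubini's theorem, adding to the $i$th density a function in $C_c(\mathbb R)$ orthogonal to $\Psi_i(M')$ does not change $y_{\Phi_0}(M',\cdot)$. It also preserves mass, mean and variance.

Apply Lemma 4.4 to $F=\Phi_1\circ M$ and the spaces $\Psi_i(M)$, and take $p$ in the resulting open dense set. Choose $h^1,\dots,h^l\in H$ whose images under the differential form a basis of $\mathbb R^l$. By (F3), subtracting small combinations of dual functions gives $h^j(M')$ whose $i$th component is orthogonal to $\Psi_i(M')$. These depend continuously on $M'$, have a common compact support, and satisfy $h^j(M)=h^j$.

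Now consider
$$\Xi(M',p',u)=(\Phi_1\circ M')\Big[p'+\sum_{j=1}^l u_jh^j(M')\Big].$$
This is a polynomial in $u\in\mathbb R^l$ with coefficients continuous in $(M',p')$. Its derivative in $u$ is invertible at $(M,p,0)$. The implicit function theorem with a continuous parameter gives a solution $u$ of $\Xi=y_{\Phi_1}(M,p)$ that tends to $0$ as $(M',p')\to(M,p)$.

Put $p''=p'+\sum_ju_jh^j(M')$. For small $\delta$ we have $p''\in\mathcal P^n$ and $\rho(p,p'')<\epsilon$. The sketch of $\Phi_1$ matches by construction, and
$$y_{\Phi_0}(M',p'')=y_{\Phi_0}(M',p')=y_{\Phi_0}(M,p).\qquad∎$$

### 4.2 Proof of Corollary 4.2

In each case, every core element has the form (1) with affine $P_j$ and bounded exponentials.

- In case 1, (F2) shows that $e^{b_j\cdot x}$ and $P_je^{b_j\cdot x}$ are $o(|x|^2)$. Hence $b_j$ is imaginary and $\deg P_j\leq1$.
- Case 2 is immediate in the whitened model, and is contained in case 1 otherwise.
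- In case 3, core elements are real analytic and affine on a ball, hence affine.

Take $J$ as in Section 4.1, using only bounded exponentials, and let $M$ satisfy (2). Affine features have constant sketches because the sources are centred. For each $(a,b)\in J\setminus\{(0,0)\}$, put
$$Z_i=\int e^{at^2+(b\cdot M_i)t}p_i(t)\,dt,\qquad \mu_i=\frac1{Z_i}\int t\,e^{at^2+(b\cdot M_i)t}p_i(t)\,dt.$$
By (F3), all $Z_i$ are nonzero for an open dense set of $p$. Independence gives
$$\mathbb E\,e^{a|x|^2+b\cdot x}=\prod_iZ_i,\qquad \mathbb E\,x\,e^{a|x|^2+b\cdot x}=M\mu\prod_iZ_i.$$
Therefore $(M',p')$ has the same core sketch as $(M,p)$ provided that, for each such pair,
$$Z_i'=Z_i,\qquad \mu'=(M')^{-1}M\mu.$$

Together with the conditions on mass, mean and variance, these prescribe finitely many integrals of each $p'_i$. The test functions are linearly independent by (2), and the prescribed values respect conjugation. Both depend continuously on $M'$, and $p'=p$ is a solution when $M'=M$. By (F3) there is a solution $p'\in\mathcal P^n$ that tends to $p$ as $M'\to M$. Theorem 4.1 completes the proof. ∎

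### 4.3 Minimal Sketch Size

The group $O(n)$ has dimension $n(n-1)/2$. The next result shows that not knowing the sources costs exactly $n-1$ further numbers.

**Theorem 4.5 (Minimal size).** *If $\Phi:\mathbb R^n\to\mathbb R^m$ identifies the mixing matrix on a nonempty open subset of $O(n)\times\mathcal P^n$, then*
$$m\geq\frac{n(n+1)}2-1.$$
*A quartic feature function of this size identifies it on an open dense set.*

*Proof.* See Appendix C for the lower bound and Section 5.1 for the construction. ∎

### 4.4 Discussion

Our results concern exact identification. The size of the ambiguous neighbourhood depends on $\Phi$ and may be small. For example, polynomials truncated far from the origin can have a small bias on light tailed sources. Corollary 4.2 says that no choice of bounded features removes the bias in the unwhitened model.

Prior knowledge of the sources can change the conclusion. If the data lie in a known bounded set, truncation outside that set is harmless. If the sources are known to be symmetric and $M=Q$ is orthogonal, then $Q$ diagonalises $\mathbb E[xx^T/|x|^2]$, although the core of this feature contains only constants.

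The null set in Theorem 4.3 can be dense. Let $f(x)=\sum_{k\in\mathbb Z^n}e^{-|x-k|^2}$. For rational $Q\in O(n)$, the lattice $Q^T\mathbb Z^n$ is a finite union of cosets of $N\mathbb Z^n$ for some integer $N$, so $f\circ Q$ is a finite sum of products. Yet $f\notin\mathcal E$, since a $\mathbb Z^n$-periodic element of $\mathcal E$ is a trigonometric polynomial.

## 5 Matching Sketches

### 5.1 A Sketch of Minimal Size

Cardoso's method [6] uses the identity
$$\mathbb E\,|x|^2xx^T=Q\,\mathrm{diag}\big(\mathbb Es_i^4+n-1\big)\,Q^T,\qquad x=Qs.$$
The traceless part of this matrix has $n(n+1)/2-1$ free entries and the same eigenvectors. It identifies $Q$ on the open dense set where the fourth moments are distinct. This is about a quarter of the size $2n(n+1)$ used in [1], although the guarantee in [1] also covers equal kurtoses.

### 5.2 Bounded Features in the Whitened Model

The bounded features $(1,x,xx^T)e^{-|x|^2}$ determine the covariance of the damped law used in [8]. This covariance is $QDQ^T$, where $D$ is the diagonal matrix of damped source variances. By (F3) these variances are generically distinct, and then $Q$ is identified. Hence case 1 of Corollary 4.2 does not extend to the whitened model.

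### 5.3 Quadratic Growth in the Unwhitened Model

Following [7], fix $\omega\neq0$ and use $xx^T$ together with the real and imaginary parts of $(1,x,xx^T)e^{i\omega\cdot x}$. The sketch gives $\Sigma=MM^T$. If the characteristic function is nonzero at $\omega$, the sketch also gives the Hessian of its logarithm there. This Hessian is $MDM^T$ with $D$ diagonal.

When all $\omega\cdot M_i\neq0$, (F3) shows that for an open dense set of sources the Hessian exists and $D$ has distinct entries. The eigenvectors of $MDM^T\Sigma^{-1}=MDM^{-1}$ then give the directions of the columns, and $\Sigma$ gives their lengths. Hence $o(|x|^2)$ cannot be replaced by $\mathcal O(|x|^2)$ in Corollary 4.2.

## 6 Conclusion

Cumulants entered compressive ICA as a convenient statistic. We have shown that, up to exponential reweighting, they are forced by the distribution free model. Prewhitening also matters more than a count of parameters suggests, since it decides whether a bounded sketch exists at all.

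We leave open how quickly the bias of bounded sketches can decrease with $m$ for heavy tailed sources. We also leave open the classification for symmetric sources, and the smallest sketch that identifies every point of the model set in [1].

## Appendix A. Proof of Lemma 4.4

Openness follows from continuity. For density, fix $p$. Let $r$ be the largest rank of the differential along $H$ at points of the affine space $p+H$, where signed densities are allowed. Suppose it is attained at $q=p+h$.

If $r=l$, then some $l\times l$ minor of the differential at $p+\tau h$ is a nonzero polynomial in $\tau$. It is therefore nonzero for all small $\tau\neq0$, and density follows.

Suppose that $r<l$. Change basis in $\mathbb R^l$ so that the image of the differential at $q$ is $\mathbb R^r\times\{0\}$. Let $F'$ consist of the first $r$ coordinates of $F$, and let $f$ be the last coordinate. We show that $f$ has finite partition rank, contrary to the hypothesis.

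Choose an $r$-dimensional subspace $L_0\subset H$ on which the differential of $F'[\cdot]$ at $q$ is invertible. There is a unique smooth germ $\Gamma$ at $F'[q]$ such that
$$f[\cdot]=\Gamma(F'[\cdot])\tag{3}$$
near $q$ on $q+L_0$. Its first derivative at $F'[q]$ is zero.

Let $L\subset H$ be any finite dimensional space containing $L_0$. The map $F[\cdot]$ has constant rank $r$ near $q$ on $q+L$, so $f[\cdot]$ is locally a function of $F'[\cdot]$ there. Restricting to $q+L_0$ shows that this function is $\Gamma$. Thus (3) holds near $q$ on $q+L$.

Take any $h_i\in H_i$. Substitute $(q_i+\tau_ih_i)_i$ in (3) and apply $\partial_{\tau_1}\cdots\partial_{\tau_n}$ at $0$. The chain rule gives $f[h_1,\dots,h_n]=g[h_1,\dots,h_n]$, where
$$g(s)=\sum_{\pi}d^{|\pi|}\Gamma\big(F'_B(s_B):B\in\pi\big).$$
Here $\pi$ runs over the partitions of $\{1,\dots,n\}$ into at least two blocks, and $F'_B$ is $F'$ integrated against the $q_i$ with $i\notin B$. The function $g$ does not depend on the $h_i$ and has finite partition rank.

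Finally, take a basis $\psi_{i\nu}$ of $\Psi_i$ with dual functions $\eta_{i\nu}$, and define
$$\Pi_iw=\sum_\nu\psi_{i\nu}(s_i)\int w\,\eta_{i\nu}\,ds_i.$$
The transpose of $1-\Pi_i$ maps $C_c(\mathbb R)$ into $H_i$. Hence $\prod_i(1-\Pi_i)(f-g)$ integrates to zero against every product of functions in $C_c(\mathbb R)$, and so vanishes almost everywhere. Expanding the product writes $f-g$ as a finite sum of terms of the form $\psi_{i\nu}(s_i)$ times a locally bounded function of the other variables. Thus $f$ has finite partition rank. ∎

## Appendix B. Proof of Theorem 4.3

We first classify entire functions that have bounded rank in every complex frame. We then allow the function to vary with the frame, and finally remove the smoothness assumption.

### B.1 A Closed Notion of Rank

Let $\mathcal B_R$ be the set of entire functions on $\mathbb C^n$ whose restriction to every finite grid $X_1\times\dots\times X_n$ is a limit of complex tensors of partition rank at most $R$. Put $\mathcal B=\bigcup_R\mathcal B_R$.

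On a fixed grid, the tensors of partition rank at most $R$ form a finite union of images of polynomial maps. Their closure is therefore algebraic. So $\mathcal B_R$ is defined by polynomial equations in function values, and it contains every entire pointwise limit of its elements.

The class $\mathcal B_R$ is preserved by scalar multiplication, by multiplication by a coordinate, and by invertible affine changes of individual variables. Also $\mathcal B_R+\mathcal B_{R'}\subset\mathcal B_{R+R'}$. Difference quotients then show that $\partial_i\mathcal B_R\subset\mathcal B_{2R}$. Thus $\mathcal B$ is a vector space stable under each operator $z_j\partial_i$.

### B.2 Functions of Bounded Rank in Every Frame

Let $f$ be holomorphic on a connected open set and let $\partial$ be a directional derivative. Call $f$ **$\partial$-finite** if, for some $D$,
$$\det\big[\partial^{\,a+b}f\big]_{0\leq a,b\leq D}\equiv0.\tag{4}$$
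By the Wronskian criterion, this holds exactly when $f,\partial f,\partial^2f,\dots$ span a finite dimensional space over the field of meromorphic functions annihilated by $\partial$. In particular, the $\partial$-finite functions form a vector space.

**Lemma B.1 (Collapsing the frame).** *Suppose $f\circ Q\in\mathcal B_R$ for all $Q\in SO(n,\mathbb C)$. Then $f$ is $\partial_e$-finite for every nonzero $e\in\mathbb C^n$ with $e\cdot e=0$.*

*Proof.* The real and imaginary parts of $e$ are orthogonal and have equal length. For $\lambda\neq0$, let $S_\lambda$ send $e$ to $\lambda e$, send $\bar e$ to $\lambda^{-1}\bar e$, and fix their orthogonal complement. Then $S_\lambda\in SO(n,\mathbb C)$.

Choose $Q\in SO(n)$ such that each column $Q_i$ has a nonzero coefficient $\alpha_i$ along $e$ in this decomposition. Then $S_\lambda Q_i/(\lambda\alpha_i)\to e$ as $\lambda\to\infty$. For any $x\in\mathbb C^n$, the function
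$$t\mapsto f\Big(x+\sum_it_i\frac{S_\lambda Q_i}{\lambda\alpha_i}\Big)$$
arises from $f\circ(S_\lambda Q)$ by affine changes of the individual variables. Hence its limit $\varphi(t_1+\dots+t_n)$ lies in $\mathcal B_R$, where $\varphi(t)=f(x+te)$.

Put $D=(n-1)R$ and consider the grid $\{0,\tau,\dots,R\tau\}^{n-1}\times\{0,\tau,\dots,D\tau\}$. We claim that every tensor $\sum_{r\leq R}u_rv_r$ on this grid is annihilated by contraction with some unit vectors $c^1,\dots,c^{n-1}\in\mathbb C^{R+1}$ in its first $n-1$ variables.

To see this, label the factors so that $n\notin I_r$, and choose the $c^j$ in order. At step $j$, require the full contraction of $u_r$ to vanish for each $r$ with $\max I_r=j$. These are at most $R$ linear equations in $c^j$, so they have a unit solution. By compactness of the unit spheres, the claim extends to limits of such tensors.

Apply the claim to $\varphi(t_1+\dots+t_n)$. The convolution $c=c^1*\dots*c^{n-1}\in\mathbb C^{D+1}$ is nonzero, and
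$$\sum_{a=0}^Dc_a\,\varphi((a+b)\tau)=0,\qquad b=0,\dots,D.$$
So the matrix $[\varphi((a+b)\tau)]$ is singular. Row and column operations turn its entries into the forward differences of $\varphi$ at $0$ of order $a+b$. Dividing these by $\tau^{a+b}$ and letting $\tau\to0$ gives (4) at $x$. ∎

**Lemma B.2 (Separating terms).** *Let $A$ be a ring of holomorphic functions stable under $\partial$. Let $\Lambda$ be an additive group of holomorphic functions with $\partial\Lambda\subset A$, whose exponentials are linearly independent over $A$. If $\sum_jg_je^{E_j}$ is $\partial$-finite, with $g_j\in A$ and distinct $E_j\in\Lambda$, then every term is $\partial$-finite.*

*Proof.* The group $\Lambda$ is torsion free, so it has a total order compatible with addition. Let $E_1$ be the largest exponent. The component of the determinant (4) with exponent $(D+1)E_1$ is the same determinant for $g_1e^{E_1}$. It must vanish, so this term is $\partial$-finite. Subtract it and repeat. ∎

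**Lemma B.3.** *If a holomorphic function on a connected open subset of $\mathbb C^n$ is $\partial_j$-finite for every coordinate $j$, then it is a finite sum $\sum_rP_re^{E_r}$ with polynomials $P_r,E_r$.*

*Proof.* We use induction on $n$. The case $n=1$ is the solution of a constant coefficient differential equation.

Write the variables as $(z,w)\in\mathbb C^{n-1}\times\mathbb C$. By the identity theorem we may shrink the domain. The function satisfies a monic differential equation in $w$ with coefficients independent of $w$. On a small polydisc, these coefficients and the distinct characteristic roots $h_r(z)$ are holomorphic, and the multiplicities are constant. There the function equals
$$\sum_rg_r(z,w)e^{wh_r(z)},$$
where each $g_r$ is a polynomial in $w$ with holomorphic coefficients. By Lemma B.2, each term is $\partial_j$-finite for all $j<n$. It suffices to treat one nonzero term $f=ge^{wh}$.

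Fix $j<n$. Let $K$ be the field of meromorphic functions of $z$, and let $K_j$ be the kernel of $\partial_j$ in $K$. Take a relation of least order,
$$\partial_j^df=\sum_{a<d}c_a\partial_j^af,\qquad\partial_jc_a=0.$$
Differentiate it $d-1$ times and apply Cramer's rule. The Wronskian in the denominator is nonzero by minimality, and the exponentials cancel, so $c_a\in K(w)$.

Write $c_a=u/v$ in lowest terms with $v$ monic. From $v\,\partial_ju=u\,\partial_jv$ we see that $v$ divides $\partial_jv$, which has smaller degree. Hence $\partial_jv=\partial_ju=0$. Clearing denominators gives a nonzero $P\in K_j[w,\xi]$ with
$$P(w,\ \partial_j+w\,\partial_jh)\,g=0.\tag{5}$$

Let $P_{\rm top}$ be the homogeneous part of $P$ of highest total degree. The coefficient of $w^{\deg P+\deg g}$ in (5) gives $P_{\rm top}(1,\partial_jh)=0$. So $\partial_jh$ is algebraic over $K_j$, and differentiating its minimal polynomial gives $\partial_j^2h=0$.

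It follows that $P(w,\xi+w\,\partial_jh)$ is a nonzero element of $K_j[w,\xi]$. By (5), $g(\cdot,w_0)$ is $\partial_j$-finite for all but finitely many $w_0\in\mathbb C$. By interpolation, so is every coefficient of $g$.

This holds for each $j<n$. Therefore $h$ is a polynomial, and the induction hypothesis applies to the coefficients of $g$. ∎

**Lemma B.4.** *If $f\circ Q\in\mathcal B_R$ for all $Q\in SO(n,\mathbb C)$, then $f\in\mathcal E$.*

*Proof.* The vectors with $e\cdot e=0$ span $\mathbb C^n$. Applying Lemmas B.1 and B.3 in a basis of such vectors gives $f=\sum_rP_re^{E_r}$. We may take the $P_r$ nonzero and the $E_r$ distinct and without constant term.

By Lemmas B.1 and B.2 and (F1), each term is $\partial_e$-finite whenever $e\cdot e=0$. On every line with direction $e$, the term therefore solves a constant coefficient equation and has exponential type. So $E_r$ is affine on every such line on which $P_r\not\equiv0$. Hence $\partial_e^2E_r\equiv0$.

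Taking $\partial_e=\partial_j\pm i\partial_k$ gives $\partial_j\partial_kE_r=0$ and $\partial_j^2E_r=\partial_k^2E_r$ for $j\neq k$. The first identity makes $E_r$ a sum of univariate polynomials. The second makes their second derivatives equal to one constant. Thus $E_r=a\,x\cdot x+b\cdot x$. ∎

### B.3 Functions That Vary with the Frame

We use three standard facts about complex analytic sets [17]. Arbitrary intersections of them are analytic. Each is a countable union of complex submanifolds. The image of one under a proper holomorphic map is analytic (Remmert's theorem).

**Lemma B.5.** *Let $W$ be a finite dimensional complex space of entire functions with $W\cap\mathcal E=\{0\}$. For almost every $Q\in O(n)$, the space $W_Q=\{f\in W:f\circ Q\in\mathcal B\}$ is zero.*

*Proof.* Let $\mathbb G=SO(n,\mathbb C)$, a connected complex manifold. The set
$$Z_{k,R}=\{(Q,L)\in\mathbb G\times\mathrm{Gr}_k(W):f\circ Q\in\mathcal B_R\text{ for all }f\in L\}$$
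is analytic. The Grassmannian is compact, so the projection $Y_{k,R}$ of this set to $\mathbb G$ is analytic too. Moreover,
$$\{Q\in\mathbb G:\dim W_Q\geq k\}=\bigcup_RY_{k,R}.$$
A proper analytic subset of $\mathbb G$ meets its real form $SO(n)$ in a null set. It therefore suffices to prove that each $Y_{1,R}$ is proper. The other component of $O(n)$ is handled by composing $W$ with a reflection.

Suppose not, and let $k\geq1$ be maximal such that $Y_{k,R}=\mathbb G$ for some $R$. By Baire's theorem, $\dim W_Q=k$ on a dense set. By Sard's theorem, the projection is a submersion at some point of one of the submanifolds making up $Z_{k,R}$. So it has a holomorphic section $Q\mapsto L_Q$ over a connected open set $U$.

After shrinking $U$, fix a decomposition $W=L\oplus L'$ such that each $L_Q$ is a graph over $L$. Choose a nonzero $f_0\in L$. Then $f_Q=f_0+g_Q\in L_Q$ for a holomorphic map $Q\mapsto g_Q\in L'$.

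Take $Q\in U$ with $\dim W_Q=k$, so that $W_Q=L_Q$. For a skew-symmetric matrix $X$, put $Q_\tau=Qe^{\tau X}$. The functions
$$\tau^{-1}\big(f_{Q_\tau}\circ Q_\tau-f_Q\circ Q\big)$$
lie in $\mathcal B_{2R}$, and so does their limit
$$\dot g\circ Q+\sum_{i,j}X_{ij}\,z_j\,\partial_i(f_Q\circ Q).$$
Here $\dot g$ is the derivative of $g_{Q_\tau}$ at $\tau=0$. The sum over $i,j$ lies in $\mathcal B$, so $\dot g\in W_Q=L_Q$. But also $\dot g\in L'$, and therefore $\dot g=0$.

By density, $g_Q$ is constant on $U$. Thus a single nonzero $f\in W$ satisfies $f\circ Q\in\mathcal B_R$ for all $Q\in U$. By the identity theorem this extends to all $Q\in\mathbb G$. Lemma B.4 gives $f\in\mathcal E$, a contradiction. ∎

### B.4 Measurable Functions

For a complex function $f$ of polynomial growth, define
$$Tf(z)=\int f(x)\,e^{-|x|^2-iz\cdot x}\,dx.$$
The function $Tf$ is entire. The map $T$ is injective and commutes with composition by $O(n)$. If $f$ has partition rank at most $R$, then $Tf\in\mathcal B_R$, as one sees by integrating over a cube and letting the cube grow.

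**Lemma B.6.** *If $Tf\in\mathcal E$, then $f$ agrees almost everywhere with an element of $\mathcal E$.*

*Proof.* Put $g=fe^{-|x|^2}$ and write $Tf=\sum_jP_j(z)e^{-a_jz\cdot z-ib_j\cdot z}$. The heat evolution
$$u(t,x)=(4\pi t)^{-n/2}\int g(y)e^{-|x-y|^2/(4t)}\,dy$$
is holomorphic in $t$ for $\operatorname{Re}t>0$. For large real $t$, Fourier inversion gives
$$u(t,x)=\sum_jP_j(-i\nabla_x)\left[(4\pi(t+a_j))^{-n/2}\exp\left(-\frac{(x-b_j)\cdot(x-b_j)}{4(t+a_j)}\right)\right].$$
Continue this identity to small $t>0$ along a path in the right half plane that avoids the points $-a_j$. As $t\downarrow0$, the terms with $a_j\neq0$ converge pointwise to some $g_0\in\mathcal E$.

For fixed $x$, the remaining terms sum to $t^{-n/2}v_x(1/t)$. Here $v_x$ is a univariate exponential polynomial with exponents $-(x-b_j)\cdot(x-b_j)/4$. For almost every $x$, these exponents have nonzero real part and $u(t,x)\to g(x)$.

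For such an $x$, the function $v_x$ is bounded at $+\infty$. By (F2), it has no exponent with positive real part, so it decays exponentially. Hence $g(x)=g_0(x)$, and $f=g_0e^{|x|^2}$ almost everywhere. ∎

*Proof of Theorem 4.3.* Let $\mathcal N$ be the set of $M\in GL(n,\mathbb R)$ such that $T(f\circ M)\in\mathcal B$ for some nonzero $f\in W$. It contains every exceptional matrix. It is a countable union of closed sets, by continuity and compactness of the unit sphere of $W$.

Suppose that an invertible matrix $A$ satisfies
$$(W\circ A)\cap\mathcal E=\{0\}.\tag{6}$$
The same holds after complexifying $W$, because $\mathcal E$ is closed under conjugation on $\mathbb R^n$. By Lemma B.6, Lemma B.5 applies to the complex span of $T(W\circ A)$. It shows that $AQ\notin\mathcal N$ for almost every $Q\in O(n)$. Taking $A=I$ proves the whitened case.

In the unwhitened case, suppose (6) fails. Then $W$ contains a nonzero function
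$$\sum_jP_j(x)\exp\big(a_j\,x^T(AA^T)^{-1}x+b_j\cdot x\big).$$
Some nonzero term has $a_j\neq0$, since $W\cap\mathcal E_{GL(n)}=\{0\}$. By (F1), such functions are linearly independent when their matrices $AA^T$ are pairwise nonproportional. So (6) can fail only when $AA^T$ lies on one of at most $\dim W$ rays, which is a null set of $A$. Fubini's theorem and invariance of Haar measure now show that $\mathcal N$ is null. ∎

## Appendix C. Proof of Theorem 4.5

We need an analogue, for orthogonal vectors, of the classical trisecant lemma.

**Lemma C.1.** *Let $u:\mathbb R^n\to\mathbb R^m$ be real analytic with linearly independent coordinates, and let $r=\min(m,n-1)$. There are pairwise orthogonal nonzero vectors $v_1,\dots,v_r$ such that $u(v_1),\dots,u(v_r)$ are linearly independent.*

*Proof.* Let $k$ be the largest size of such a family, and suppose $k\leq n-2$. We show that $k=m$.

Consider the manifold of orthogonal bases $v=(v_1,\dots,v_n)$ with arbitrary lengths. By analyticity, on a dense open subset every $k$ of the vectors $u(v_i)$ are independent. By maximality, any $k$ of them then span the same space $S(v)$, which depends smoothly on $v$.

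Rescaling one basis vector, or rotating two in their plane, leaves at least $k$ others fixed. Such a motion does not change $S(v)$. These motions span the tangent space, so $S$ is locally constant. Hence $u(v_1)$ lies in a fixed $k$-dimensional space for an open set of $v_1$. By analyticity this holds for all $v_1$, so $k=m$. ∎

*Proof of the lower bound.* Suppose that $\Phi$ identifies the mixing matrix on a nonempty open set $U$. Polynomials of degree at most two have constant sketches in the whitened model. After discarding coordinates, we may therefore assume that those of $\Phi$ are linearly independent modulo these polynomials.

Let $\gamma$ be the standard normal density and let $\zeta\sim\mathcal N(0,I_n)$. Let $u(v)$ be $\mathbb E\,\Phi(\zeta+v)$ minus its Taylor polynomial of degree two at $0$. Gaussian convolution is injective on functions of polynomial growth, and maps the polynomials of degree at most two onto themselves. Thus $u$ satisfies the hypothesis of Lemma C.1.

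Put $r=\min(m,n-1)$. By Lemma C.1 and analyticity, there are numbers $\tau_i$ such that $u(\tau_1Q_1),\dots,u(\tau_rQ_r)$ are independent for a dense set of $Q\in O(n)$. This covers both components of $O(n)$, because the last column is unused. Choose $(Q,p)\in U$ with such a $Q$.

The function
$$\chi_i(t)=\gamma(t-\tau_i)-\gamma(t)\Big(1+\tau_it+\tfrac12\tau_i^2(t^2-1)\Big)$$
is orthogonal to $1,t,t^2$. Placing it in the $i$th position gives
$$(\Phi\circ Q)[\gamma,\dots,\chi_i,\dots,\gamma]=u(\tau_iQ_i).$$
By truncation and (F3), both $\gamma-p_i$ and $\chi_i$ can be approximated in weighted $L^1$ by functions $g_i,h_i\in C_c(\mathbb R)$ orthogonal to $1,t,t^2$. For close enough approximations, the derivatives of the sketch at $p+g$ in the directions $h_1,\dots,h_r$, each in its own position, are independent.

A suitable minor of these derivatives is then a nonzero polynomial along the line $p+\tau g$. So they are also independent at some $\tilde p=p+\tau g$ with $(Q,\tilde p)\in U$.

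Near $(Q,0)\in O(n)\times\mathbb R^r$, consider the continuous map
$$(Q',w)\mapsto y_\Phi\big(Q',\ \tilde p+(w_1h_1,\dots,w_rh_r,0,\dots,0)\big).$$
It is injective on a small neighbourhood. Indeed, equal values force equal $Q'$ by identification. They then force equal $w$, because the derivative in $w$ stays close to a fixed injective matrix.

Invariance of domain now gives $m\geq n(n-1)/2+r$. In particular $r<m$, so $r=n-1$ and $m\geq n(n+1)/2-1$. ∎
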